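\documentclass[authoryear]{elsarticle}
\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tCov}{\widetilde{\mathrm{Cov}}}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\begin{document}

\begin{frontmatter}

\title{Extremal $t$ processes and their Brown--Resnick proxies:
The exact order of the worst-case error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
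Opitz (2013) asked whether the Brown--Resnick process is an adequate
substitute for the extremal $t$ process when the degree of freedom $\alpha$
is large. We determine the worst-case error of this substitution up to
absolute constants. Let $\alpha\geq1$, $d\geq3$ and $1\leq\kappa\leq\log d$.
Among $d$-variate extremal $t$ distributions with extremal coefficient at most
$e^\kappa$, the largest Kolmogorov distance to the H\"usler--Reiss family has
the order $\min\{1,\kappa/\sqrt\alpha,\kappa(\log d)/\alpha\}$. The usual
variogram attains this order for every correlation matrix, and an explicit
example shows that no other variogram improves it. Hence the error vanishes
uniformly over correlation matrices if and only if
$\alpha/(\log d)^2\to\infty$. For processes with bounded extremal coefficient
the worst-case rate is $\alpha^{-1/2}$, although it is $\alpha^{-1}$ for any
fixed number $d\geq3$ of sites.
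\end{abstract}

\end{frontmatter}

\section{Introduction}

\citet{opitz} constructs the extremal $t$ process with $\alpha$ degrees of
freedom from Gaussian spectral functions and identifies it as the max-stable
attractor of asymptotically dependent elliptical processes. Simulation from
this construction becomes costly as $\alpha$ grows. The discussion of that
paper therefore suggests the H\"usler--Reiss distribution \citep{hr} and the
Brown--Resnick process \citep{br,ksh} as proxies, and asks whether they are
adequate around and beyond a critical value of $\alpha$. Exact simulation has
since become available for both models \citep{deo}. The question remains
relevant to modeling, since it asks how much is lost by dropping the parameter
$\alpha$.

The suggestion rests on a limit theorem of \citet{njl}, interpreted spatially
by \citet{dpr}, in which the sites are fixed and the correlations tend to one
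at speed $1/\alpha$. For two sites, the models are hard to tell apart even
with four degrees of freedom \citep{genest}. Neither fact covers a large set
of sites with arbitrary correlations.

In the following, we show that the answer depends on the number $d$ of sites
and on their extremal coefficient $\theta$. For $\alpha\geq1$, $d\geq3$ and
$1\leq\kappa\leq\log d$, put
\begin{equation}\label{eq:rate}
r(\alpha,d,\kappa)=\min\left\{1,\ \frac{\kappa}{\sqrt\alpha},\
\frac{\kappa\log d}{\alpha}\right\}.
\end{equation}
We construct an extremal $t$ distribution with $\theta\leq e^\kappa$ whose
Kolmogorov distance from \emph{every} H\"usler--Reiss distribution is at least
$c\,r(\alpha,d,\kappa)$. Conversely, every extremal $t$ distribution with
$\theta\leq e^\kappa$ and correlations $\rho_{jk}$ is within
$C\,r(\alpha,d,\kappa)$ of the H\"usler--Reiss distribution with variogram
$2\alpha(1-\rho_{jk})$. In the worst case, the critical degree of freedom thus
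has the order $(\log d)^2$.

We are not aware of earlier bounds of this kind for the two models.
\citet{hashorva} bounds the Kolmogorov distance between general max-stable
laws by distances between their spectral vectors or angular measures. The
closest methods come from high-dimensional Gaussian approximation.
\citet{lopes} and \citet{ck} compare Gaussian rectangle probabilities under
arbitrary correlations, to first order in a relative change of the covariance.
For the scale fluctuation of a $t$ vector, this points to an error
$(\log d)/\sqrt\alpha$. Our rate for $\kappa=\log d$ is the square of that
quantity, and it requires a second-order estimate with relative error far in
the Gaussian tail. Sharp rates that combine a Gaussian width with $\log d$
were found for the central limit theorem by \citet{cckk} and \citet{hecheng},
who also consider many noisy copies of one variable. Their lower bounds concern
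the Gaussian law with matching covariance. Here the competing covariance is
free, and most of the work in the lower bound goes into controlling it.

Section 2 recalls the two models and some Gaussian inequalities. The lower
bound, the upper bound and their consequences for processes are proved in
Section 3. Section 4 discusses the scope of the results.

Vectors are set in bold face, and operations and inequalities on them act
componentwise. We write $x^+=\max(x,0)$ and, throughout,
$\sigma=\sqrt\alpha$. The standard normal density and distribution function
are $\phi$ and $\Phi=1-\Pb$, and $\bN$ is a standard normal vector. The
derivative along a fixed vector $\bv$ is $\partial_{\bv}$. The letters $c,C$
denote positive absolute constants that may change from line to line. The
constants implied by $O(\cdot)$, $\lesssim$ and $\asymp$ are also absolute.

\section{Max-stable models and Gaussian inequalities}

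\subsection{Two spectral constructions}

A nonnegative random vector $\mathbf{Q}$ with $\E Q_j=1$ defines a max-stable
distribution with unit Fr\'echet margins through
\[
G(\bz)=\exp\{-\ell(1/\bz)\},\qquad \ell(\bx)=\E\max_j x_jQ_j .
\]
Its extremal coefficient is $\theta=\ell(\one)\in[1,d]$.

Let $\bW$ be centered Gaussian with unit variances and correlation matrix
$\Sigma=(\rho_{jk})$. By \citet{opitz}, the \emph{extremal $t$ distribution}
$G_{\alpha,\Sigma}$ is given by
\[
Q_j=(W_j^+)^\alpha/m_\alpha,\qquad m_\alpha=\E(W_1^+)^\alpha .
\]
The \emph{H\"usler--Reiss distribution} $\tilde G_\Gamma$ is given by
$\tilde Q_j=\exp(\tilde W_j-\Var\,\tilde W_j/2)$, where $\tilde\bW$ is any
centered Gaussian vector with variogram
$\Gamma_{jk}=\Var(\tilde W_j-\tilde W_k)$. Singular matrices are allowed in
both models. A tilde always refers to the H\"usler--Reiss model. Gaussian
processes in place of Gaussian vectors yield the extremal $t$ and
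Brown--Resnick processes.

Under the probability measure $Q_j\,d\PP$, the variable $W_j$ has the density
$w^\alpha\phi(w)/m_\alpha$ on $(0,\infty)$, which is the chi density with
$\alpha+1$ degrees of freedom. We denote a variable with this law by
$\sigma R$. Then $\E R^2=1+1/\alpha$ and $\Var\,R\leq1/\alpha$, and
$\E R^{-2}=\alpha/(\alpha-1)$ for $\alpha>1$. The variable $\sigma(R-1)$ is
sub-Gaussian uniformly in $\alpha\geq1$ and tends in law to $N(0,1/2)$.

\subsection{The Kolmogorov distance}

The distance $\|G-\tilde G\|=\sup_{\bz}|G(\bz)-\tilde G(\bz)|$ does not depend
on the common marginal scale. It satisfies
$\|G-\tilde G\|\leq\sup_{\bx}|\log\{\ell(\bx)/\tilde\ell(\bx)\}|$. Conversely,
scaling $\bx$ so that $\ell(\bx)=1$ shows that
\begin{equation}\label{eq:kol}
\|G-\tilde G\|=\delta\leq1/10\quad\Longrightarrow\quad
|\tilde\ell(\bx)-\ell(\bx)|\leq4\delta\,\ell(\bx)
\quad(\bx\geq\mathbf{0}).
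\end{equation}

\subsection{Gaussian inequalities}

The hazard rate $\lambda=\phi/\Pb$ satisfies $0\leq\lambda'\leq1$. For $t>0$
we have $t\leq\lambda(t)\leq t+1/t$ and $\lambda'(t)=1+O(t^{-2})$. For
$a\geq0$,
\begin{equation}\label{eq:mills}
\Pb(t+a)\leq e^{-ta-a^2/2}\,\Pb(t),\qquad
\Pb(t-a)\leq e^{a\lambda(t)}\,\Pb(t).
\end{equation}
If $f$ is $h$-Lipschitz, then $\Var f(\bN)\leq h^2$ and
$\log\E e^{af(\bN)}\leq a\E f(\bN)+a^2h^2/2$. These are the Gaussian
Poincar\'e and concentration inequalities \citep{blm}. Finally, define $H$ and
$g$ by
\[
H(\bz)=\PP(\bW\not\leq\bz)=\Pb(g(\bz)).
\]
The inequality of \citet{ehrhard} for convex sets and the Gaussian
isoperimetric inequality \citep{borell} give, respectively,
\begin{equation}\label{eq:ehr}
g\ \text{is concave},\qquad g(\bz+a\one)\geq g(\bz)+a\quad(a\geq0).
\end{equation}
Clearly $g(\bz)\leq\min_jz_j$.

\section{Main results}

We begin with the lower bound. Seen from one site, all log-ratios of an
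extremal $t$ spectral vector share the random scale $1/R$. This makes the
maxima over disjoint blocks of sites correlated. We show that the correlation
grows too fast with the block size to be reproduced by any Gaussian vector.

\begin{theorem}[Lower bound for all variograms]\label{thm:lower}
Let $\alpha\geq1$, $d\geq3$ and $1\leq\kappa\leq\log d$. There is a
nonsingular $d\times d$ correlation matrix $\Sigma$ such that
$G_{\alpha,\Sigma}$ has extremal coefficient at most $e^\kappa$ and
\[
\inf_\Gamma\|G_{\alpha,\Sigma}-\tilde G_\Gamma\|\geq c\,r(\alpha,d,\kappa).
\]
\end{theorem}

\begin{proof}
It suffices to give an example with at most $d$ coordinates and
$\theta<e^\kappa$. We can then repeat a coordinate and perturb $\Sigma$
slightly, because margins of H\"usler--Reiss laws are H\"usler--Reiss.

\step{Step 1: The example.}
For $0<\beta\leq\sigma$ and a standard normal $W_0$ independent of $\bN$, let
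\begin{equation}\label{eq:star}
W_j=\rho W_0+(\beta/\sigma)N_j\quad(j=1,\dots,n),\qquad
\rho=\sqrt{1-\beta^2/\alpha}.
\end{equation}
Fix any $\Gamma$ and put $\delta=\|G_{\alpha,\Sigma}-\tilde G_\Gamma\|$. We may
assume $\delta\leq1/10$.

As in \citet{deo}, we consider $Y_j=\log(Q_j/Q_0)$ under $Q_0\,d\PP$. All
probabilities involving $\mathbf{Y}$ refer to this measure. In the extremal $t$
model,
\[
Y_j=\psi(T_j),\qquad T_j=N_j/R,\qquad
\psi(t)=\alpha\log\{(\rho+\beta t/\alpha)^+\},
\]
with $R$ independent of $\bN$. In the H\"usler--Reiss model, $\mathbf{Y}$ is
Gaussian.

Write $M_A=\max_{j\in A}Y_j$. For $p\in\{1,2\}$ and disjoint sets
$A_1,\dots,A_p\subset\{1,\dots,n\}$, let $F$ be the distribution function of
$(M_{A_1},\dots,M_{A_p})$. Let $\ell[x_0;\by]$ be the value of $\ell$ with
weight $x_0$ at site $0$, weight $e^{-y_i}$ on $A_i$ and weight $0$ elsewhere.
In both models,
\[
\ell[1;\by]-\ell[0;\by]=\E\big(1-\max_ie^{M_{A_i}-y_i}\big)^+
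=\int_0^\infty e^{-a}F(\by-a\one)\,da .
\]
Applying $1+\partial_{\one}$ to the right side returns $F$. Let $K$ be a smooth
function on $\mathbb{R}^p$ that has Gaussian decay together with its gradient.
Integration by parts and \eqref{eq:kol} give
\begin{equation}\label{eq:transfer}
\Big|\int K\,(\tilde F-F)\Big|
\leq8\delta\int|K-\partial_{\one}K|\;\ell[1;\by]\,d\by .
\end{equation}
For $K=(-1)^p\partial_1\cdots\partial_pf$, with $f$ vanishing when a coordinate
tends to $+\infty$, the left side is the difference between the two
expectations of $f(M_{A_1},\dots,M_{A_p})$.

\step{Step 2: A local expansion.}
Put $X_j=(Y_j+\beta^2/2)/\beta$, and let $N(\boldsymbol\mu,\Omega)$ be the law
of $\mathbf{X}$ in the H\"usler--Reiss model. Define
\[
\epsilon=\delta(1+1/\beta)e^{2\beta^2}+(1+\beta^3)/\alpha .
\]
In this step we suppose that $\alpha\geq\max(2,4\beta^2)$ and that $n\epsilon$
is below a small absolute constant. We claim that all entries of
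$\boldsymbol\mu$ and $\Omega-I$ are $O(\epsilon)$.

Let $f(\mathbf{t})$ be $e^{-|\mathbf{t}|^2/2}$ times one of the six monomials
of degree at most two on $\mathbb{R}^2$, and let $i\neq j$. Since
$\ell[1;\by]\leq1+e^{-y_1}+e^{-y_2}$, \eqref{eq:transfer} shows that the two
expectations of $f(X_i,X_j)$ differ by $O(\delta(1+1/\beta)e^{2\beta^2})$. In
the extremal $t$ model, we expand the logarithm if
$|T_i|,|T_j|\leq\alpha/(4\beta)$ and use the boundedness of $f$ otherwise. This
yields
\begin{equation}\label{eq:lin}
|f(X_i,X_j)-f(T_i,T_j)|\lesssim\{\beta^3+\beta(T_i^2+T_j^2)\}/\alpha .
\end{equation}
The map $a\mapsto\E f(aN_i,aN_j)$ has bounded first and second derivatives,
and the first two moments of $1/R-1$ are $O(1/\alpha)$. Hence
$\tilde\E f(X_i,X_j)=\E f(N_i,N_j)+O(\epsilon)$.

Weighting a bivariate law $N(\mathbf{m},V)$ by $e^{-|\mathbf{t}|^2/2}$ and
normalizing gives the Gaussian law with mean $(I+V)^{-1}\mathbf{m}$ and
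covariance $I-(I+V)^{-1}$. So $(\mathbf{m},V)$ is a smooth function of the six
expectations near their standard normal values, and the claim follows.

Thus $(\boldsymbol\mu,\Omega)$ is within $O(n\epsilon)$ of $(\mathbf{0},I)$ in
the Euclidean norm of all entries. In this norm, the Gaussian expectation of a
function with values in $[0,1]$ has first and second derivatives $O(1)$ with
respect to $(\boldsymbol\mu,\Omega)$ near $(\mathbf{0},I)$, as one sees by
differentiating the density. Let $f_1,f_2$ be Lipschitz functions with values
in $[0,1]$ that depend on disjoint sets $A_1,A_2$ of coordinates. Their
covariance vanishes whenever the block $A_1\times A_2$ of $\Omega$ does. The
score of $\Omega_{ij}$ at $(\mathbf{0},I)$ is $N_iN_j$ for $i\ne j$. Taylor's
formula therefore gives
\begin{equation}\label{eq:taylor}
\begin{aligned}
\tilde\E f_1(\mathbf{X})&=\E f_1(\bN)+O(n\epsilon),\\
\tCov\{f_1(\mathbf{X}),f_2(\mathbf{X})\}
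&=\sum_{i\in A_1,\,j\in A_2}\Omega_{ij}\,
\E\partial_if_1(\bN)\,\E\partial_jf_2(\bN)+O(n^2\epsilon^2).
\end{aligned}
\end{equation}

\step{Step 3: At most three sites give $\delta\gtrsim1/\alpha$.}
Let $\alpha$ be large, $n=2$ and $\beta=1$. Since $(W_0,W_1)$ is exchangeable,
\[
\theta\leq1+2\E[Q_1;Q_1>Q_0]=1+2\PP(Y_1<0)\to1+2\Phi(1/2)<e .
\]
Take $f(t)=e^{-t^2/2}$. As in \eqref{eq:lin},
\[
\E[f(X_1)\mid R]=(1+R^{-2})^{-1/2}+O\{(1+R^{-2})/\alpha\}.
\]
The variance of this variable equals $\Cov\{f(X_1),f(X_2)\}$ and has the order
$1/\alpha$. If $\delta\leq1/\alpha$, the H\"usler--Reiss covariance is
$O(\alpha^{-2})$ by \eqref{eq:taylor}, because $\E f'(N_1)=0$. The two
covariances differ by $O(\delta)$ by \eqref{eq:transfer}. So
$\delta\gtrsim1/\alpha$ for $\alpha\geq\alpha_0$, where $\alpha_0$ is absolute.

For $1\leq\alpha\leq\alpha_0$, take $n=1$ and $\rho=0$. The right derivative of
$\ell(1,x)$ at $x=0$ is $\E[Q_1;Q_0=0]=1/2$. It is $0$ for every bivariate
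H\"usler--Reiss law, and $1$ in the limit $\Gamma_{01}=\infty$. By compactness
of $[1,\alpha_0]\times[0,\infty]$, we get $\delta\gtrsim1$.

\step{Step 4: Many sites.}
Let $\eta\in(0,1/8)$ be a small absolute constant, to be fixed at the end. The
implied constants below do not depend on $\eta$. Put
$n_0=\min(d-1,\lfloor e^\sigma\rfloor)$. If $n_0$ is bounded, then $r$ is at
most a constant times $1/\alpha$ and Step 3 suffices. We may thus assume that
$n_0$ is large in terms of $\eta$.

Set $n=n_0$ if $\alpha\leq n_0^{1/4}$, and $n=\lfloor n_0^{1/20}\rfloor$
otherwise. With $L=\log n$, we have
\[
L\leq\sigma,\qquad L\asymp\min(\log d,\sigma),\qquad
\text{and either }\ \alpha\leq n^{1/4}\ \text{ or }\ \alpha\geq n^5 .
\]
Choose $\kappa'=\min(\kappa,L)$ and $\beta=\sqrt\eta\,\kappa'/(8\sqrt L)$, so
that $\beta\leq\sqrt{\eta L}/8$. Note that $\kappa'L/\alpha\gtrsim r$. It is
therefore enough to check that $\theta<e^\kappa$ and to derive a contradiction
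from
\begin{equation}\label{eq:contra}
\delta\leq\eta^3\beta L^{3/2}/\alpha .
\end{equation}

Let $\max(1,2\beta)\leq t\leq2\sqrt L$. Put $q=\rho+\beta t/\alpha$ and
$t'=(\rho t-\beta)/q$. Then $t'\asymp t$, $\psi(-t')=-\psi(t)$ and
$1+t'^2/\alpha=(1+t^2/\alpha)/q^2$. The density of $T_1$ at $w$ is
$\asymp(1+w^2/\alpha)^{-(\alpha+2)/2}$, so
$\PP(T_1>t')\lesssim(1+t'^2/\alpha)^{-\alpha/2}/t'$. By exchangeability and
$t^4\lesssim\alpha$,
\[
e^{-\psi(t)}\E[Q_1;Q_1>e^{\psi(t)}Q_0]=q^{-\alpha}\PP(T_1<-t')
\lesssim\frac{(1+t^2/\alpha)^{-\alpha/2}}{t}\lesssim\Pb(t).
\]
Consequently, if $y_i=\psi(t^{(i)})$ with all $t^{(i)}$ in the stated range,
then
\begin{equation}\label{eq:ellbound}
\ell[1;\by]\leq1+C\sum_i|A_i|\,\Pb(t^{(i)}).
\end{equation}
Take $A_1=\{1,\dots,n\}$ and $t=2\sqrt L$. Since $\psi(t)\leq\beta t$, we obtain
$\theta\leq2e^{2\beta\sqrt L}\leq2e^{\kappa/4}<e^\kappa$.

We use the two block sizes $k_1=\lceil n^\eta\rceil$ and
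$k_2=\lceil n^{1/8}\rceil$. For $k\in\{k_1,k_2\}$, define $t_k$ by
$k\Pb(t_k)=1$. Then $t_k^2\asymp\log k$ and $t_k\geq2\beta$. Fix a smooth
nonincreasing function $\Upsilon$ that equals $1$ on $(-\infty,0]$ and $0$ on
$[1,\infty)$. For $|A|=k$, let
\[
\xi_A=\Upsilon_k(M_A),\qquad
\Upsilon_k(y)=\Upsilon\big(t_k\{\psi^{-1}(y)-t_k\}\big),\qquad
K_k=-\Upsilon_k' .
\]
The probability density $K_k$ is supported on an interval of length
$\asymp\beta/t_k\leq1/2$. Its derivative of order $i\leq2$ is
$O((t_k/\beta)^{i+1})$. On its support, $\ell[1;\by]\lesssim1$ for blocks of
size $k$, by \eqref{eq:ellbound}.

The maximum of $k$ independent standard normal variables has the density
$k\phi\,\Phi^{k-1}$. This density is $O(t_k)$ everywhere, and it is
$\gtrsim t_k$ within $O(1/t_k)$ of $t_k$. In the extremal $t$ model,
\[
\E[\xi_A\mid R]=-\int_0^1\Upsilon'(a)\,\Phi\{(t_k+a/t_k)R\}^k\,da .
\]
This is an increasing function of $R$ with derivative $O(t_k^2)$. Since
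$t_k^2\lesssim\sigma$, the derivative is $\gtrsim t_k^2$ for
$|R-1|\leq1/\sigma$. The variance of $\E[\xi_A\mid R]$ is thus
$\asymp t_k^4/\alpha$. It equals $\Cov(\xi_A,\xi_{A'})$ for disjoint blocks of
size $k$. The same density bounds give $\E K_k(M_A)\asymp t_k/\beta$.

By \eqref{eq:transfer}, passing to the H\"usler--Reiss model changes these two
quantities by $O(\delta t_k/\beta)$ and $O(\delta t_k^2/\beta^2)$. Under
\eqref{eq:contra}, $\delta t_k/\beta\lesssim\eta^3L^2/\alpha\leq\eta^3$,
whereas $t_k^4/\alpha\gtrsim\eta^2L^2/\alpha$. For small $\eta$, we conclude
that all disjoint blocks $A,A'$ of size $k\in\{k_1,k_2\}$ satisfy
\begin{equation}\label{eq:block}
\tCov(\xi_A,\xi_{A'})\asymp\frac{(\log k)^2}{\alpha},\qquad
\tilde\E K_k(M_A)\asymp\frac{\sqrt{\log k}}{\beta}.
\end{equation}

\step{Step 5: The case $\alpha\geq n^5$.}
Here $\epsilon\lesssim n/\alpha$, so Step 2 applies and
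$n^2\epsilon^2\lesssim1/(n\alpha)$. Regard $\xi_A$ as a function of
$\mathbf{X}$. It is symmetric in the coordinates in $A$, and its partial
derivatives add up to $-\beta K_k(M_A)$. By \eqref{eq:block} and the first line
of \eqref{eq:taylor}, the standard normal expectation of $\beta K_k(M_A)$ is
$\asymp\sqrt{\log k}$.

Average the second line of \eqref{eq:taylor} over all pairs of disjoint blocks
of size $k$, and compare with \eqref{eq:block}. The mean $\bar\Omega$ of the
off-diagonal entries of $\Omega$ must satisfy
$\bar\Omega\asymp(\log k)/\alpha$. For small $\eta$, this cannot hold for both
$k_1$ and $k_2$.

\step{Step 6: The case $\alpha\leq n^{1/4}$.}
Now $\Omega$ need not be close to $I$. We work in the H\"usler--Reiss model and
write $Y_j=\tilde\E Y_j+\langle\mathbf{a}_j,\bN\rangle$. Put
$m=\lceil\alpha\rceil$.

Suppose that, for some unit vector $\be$ and some $h>0$, there are $mk_1$
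indices with $\langle\mathbf{a}_j,\be\rangle\geq h$. Split them into $m$ blocks
of size $k_1$, and let $\bar\xi$ be the average of the corresponding $\xi_A$.
Gaussian integration by parts and \eqref{eq:block} give
\[
\frac{h\sqrt{\log k_1}}{\beta}\lesssim-\E\,\partial_{\be}\bar\xi
=-\E\,\langle\be,\bN\rangle\bar\xi\leq(\Var\,\bar\xi)^{1/2}
\lesssim\Big(\frac1m+\frac{(\log k_1)^2}{\alpha}\Big)^{1/2}.
\]
Hence $h\lesssim\beta\sqrt{\eta L/\alpha}$. From now on, fix
$h=C\beta\sqrt{\eta L/\alpha}$ with $C$ large. Then, for \emph{every} unit
vector $\be$, fewer than $2mk_1$ indices satisfy
$|\langle\mathbf{a}_j,\be\rangle|>h$.

Let $\Xi(\bN)$ be the average of $\xi_A$ over all blocks of size $k_2$. Take
two points $\bN\neq\bN'$, and let $\be$ be the direction of $\bN-\bN'$. The
fraction of blocks that contain an index with
$|\langle\mathbf{a}_j,\be\rangle|>h$ is at most
$2mk_1k_2/n\lesssim n^{-1/2}$. For all other blocks, $M_A$ changes by at most
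$h|\bN-\bN'|$. Therefore
\[
|\Xi(\bN)-\Xi(\bN')|\leq h'|\bN-\bN'|+Cn^{-1/2},\qquad
h'=Ch\sqrt L/\beta .
\]
So $\Xi$ is uniformly within $Cn^{-1/2}$ of the $h'$-Lipschitz function
$\inf_{\bN'}\{\Xi(\bN')+h'|\bN-\bN'|\}$. The Poincar\'e inequality yields
$\Var\,\Xi\lesssim h'^2+1/n\lesssim\eta L^2/\alpha$.

On the other hand, two independent uniformly chosen blocks of size $k_2$
overlap with probability at most $k_2^2/n\lesssim\alpha^{-3}$. Thus
\eqref{eq:block} gives $\Var\,\Xi\gtrsim L^2/\alpha$. For small $\eta$, this is
a contradiction.
\end{proof}

We now show that the example is the worst possible one.

\begin{theorem}[Upper bound for all correlation matrices]\label{thm:upper}
Let $\alpha\geq1$, $d\geq3$ and $1\leq\kappa\leq\log d$. Suppose that
$G_{\alpha,\Sigma}$ has extremal coefficient at most $e^\kappa$, and let
$\Gamma_{jk}=2\alpha(1-\rho_{jk})$. Then
\[
\|G_{\alpha,\Sigma}-\tilde G_\Gamma\|\leq C\,r(\alpha,d,\kappa).
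\]
Moreover, there is an absolute constant $c_0>0$ such that, if
$\kappa\leq c_0\sqrt\alpha$, then
$|\log\{\ell(\bx)/\tilde\ell(\bx)\}|\leq C\,r(\alpha,d,\kappa)$ for all
$\bx>\mathbf{0}$.
\end{theorem}

If $\kappa>c_0\sigma$, then $r\geq\min(1,c_0^2)$ and the first assertion is
trivial. In the three lemmas below and in the proof of the theorem, we
therefore assume $\kappa\leq c_0\sigma$ with $c_0$ small. In particular,
$\sigma$ is large. By continuity, after replacing $\kappa$ with
$\min(\kappa+1,\log d)$, we may also assume that $\Sigma$ is nonsingular.

Write $W_j=\langle\be_j,\bN\rangle$ with unit vectors $\be_j\in\mathbb{R}^d$,
and put
\[
\gamma_{jk}=1-\rho_{jk},\qquad \Delta=8\kappa/\sigma,\qquad
\Theta(t)=H(t\one)/\Pb(t).
\]
Note that $\sqrt{\gamma_{jk}}=|\be_j-\be_k|/\sqrt2$ is a metric. Let
$\mathcal{N}$ be a maximal set of indices with $\gamma_{il}\geq12\kappa/\alpha$
for distinct $i,l\in\mathcal{N}$. Assign to each $j$ an index
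$l(j)\in\mathcal{N}$ with $\gamma_{j,l(j)}<12\kappa/\alpha$. For
$l\in\mathcal{N}$, the variable
\[
Z_l=\max_{j:\,l(j)=l}(W_j-\rho_{jl}W_l)
\]
is nonnegative and independent of $W_l$.

Finally, let $V_1>0$ and $V_2$ have the densities
$\alpha t^{\alpha-1}\Pb(t)/m_\alpha$ and $\sigma e^{\sigma t-\alpha/2}\Pb(t)$.
With an independent standard exponential variable $E$, they have the laws of
$\sigma Re^{-E/\alpha}$ and $\sigma+N_1-E/\sigma$. Hence
\begin{equation}\label{eq:V}
|\E V_p-\sigma|\lesssim1/\sigma,\qquad \E e^{|V_p-\sigma|}\lesssim1
\qquad(p=1,2).
\end{equation}

\begin{lemma}[Consequences of a bound on $\theta$]\label{lem:theta}
The following hold.
\begin{itemize}
\item[(a)] $H(t\one)\leq\Pb(t-\Delta)$ for $t\geq\sigma/2$, and
$\log\Theta(t)\lesssim\kappa(1+t^+/\sigma)$ for all $t$.
\item[(b)] $|\mathcal{N}|\leq2e^\kappa$.
\item[(c)] $\log\E e^{aZ_l}\lesssim\kappa(1+a^2/\alpha)$ for $a\geq0$ and
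$l\in\mathcal{N}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The density of $\max_jW_j$ is $\phi(t)$ times
\[
\sum_j\PP(W_k-\rho_{jk}W_j\leq\gamma_{jk}t\ \text{for all }k),
\]
which is nondecreasing in $t$, as observed by \citet{cck}. So $\Theta$ is
nondecreasing. Since $\theta=\E\Theta(V_1)$ and $\PP(V_1\geq\sigma/2)\geq1/2$,
we get $\Theta(\sigma/2)\leq2e^\kappa\leq e^{2\kappa}$. By \eqref{eq:mills},
this proves the first bound at $t=\sigma/2$, and \eqref{eq:ehr} extends it to
larger $t$. The second bound follows from \eqref{eq:mills} and monotonicity.

(b) For distinct $i,l\in\mathcal{N}$, bounding $\min(W_i,W_l)$ by
$(W_i+W_l)/2$ gives
$\E\min(Q_i,Q_l)\leq(1-\gamma_{il}/2)^{\alpha/2}\leq e^{-3\kappa}$. If
$\mathcal{N}$ contained $q=\lceil e^\kappa\rceil+1$ indices, Bonferroni's
inequality would give $\theta\geq q-q^2e^{-3\kappa}/2>q-1\geq e^\kappa$.

(c) Let $\rho_*=1-12\kappa/\alpha>0$. Passing to the measure $Q_l\,d\PP$ and
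applying Jensen's inequality, we find
\[
e^\kappa\geq\E\{\rho_*+Z_l/(\sigma R)\}^\alpha
\geq\big(\rho_*+\E Z_l/\sqrt{\alpha+1}\big)^\alpha .
\]
Thus $\E Z_l\lesssim\kappa/\sigma$. Since $Z_l$ is
$\sqrt{24\kappa/\alpha}$-Lipschitz in $\bN$, Gaussian concentration gives the
claim.
\end{proof}

For the next two lemmas, fix $\bz$ with $u=g(\bz)\in[\sigma/2,2\sigma]$. Then
$z_j\geq u$ for all $j$. Let $\mathcal{E}=\{\bW\not\leq\bz\}$, which has
probability $H=\Pb(u)$, and let $J$ maximize $W_j-z_j$. We use a smooth
partition of unity similar to the normalization of \citet{dm}, but restricted
to $\mathcal{N}$. For $i\in\mathcal{N}$ and $1\leq j\leq d$, define the
following functions of $\bN$:
\[
\pi_i=\frac{e^{uW_i}}{\sum_{l\in\mathcal{N}}e^{uW_l}},\qquad
U_{ij}=1+u|W_i-u|+u|W_j-u|+u^2\gamma_{ij}.
\]
For a function $\omega$ of $\bN$ and $j\neq k$, put
\begin{align*}
H^\omega&=\E[\omega;\,\bW\not\leq\bz],\\
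F_j^\omega&=\phi(z_j)\,\E[\omega;\,\bW\leq\bz\mid W_j=z_j],\\
F_{jk}^\omega&=\phi_{jk}(z_j,z_k)\,
\E[\omega;\,\bW\leq\bz\mid W_j=z_j,\,W_k=z_k],
\end{align*}
where $\phi_{jk}$ is the density of $(W_j,W_k)$. We omit $\omega$ when it
equals $1$. The last two quantities are integrals over the facets and ridges of
the polyhedron $\{\bW\leq\bz\}$. Comparing a facet with the prism above it is
an idea of \citet{nazarov}. Related facet and ridge calculations appear in
\citet{gao} and \citet{lopes}.

\begin{lemma}[Localization]\label{lem:loc}
For $p=1,2,3$,
\begin{equation}\label{eq:loc}
\E\Big[\sum_i\pi_iU_{iJ}^p;\,\mathcal{E}\Big]\lesssim\kappa^pH,\qquad
\sum_{i,j}F_j^{\pi_iU_{ij}^p}\lesssim u\kappa^pH .
\end{equation}
Moreover, $uH\leq\sum_jF_j\leq(u+C\kappa/u)H$.
\end{lemma}

\begin{proof}
Given $\bN$, draw an index $I$ from $(\pi_i)$. Let $a\geq16\kappa$ and
$t=u+a/u$. On $\mathcal{E}$ we have $W_J>u$. We exclude four events.

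First, $\PP(\max_jW_j>t)\leq\Pb(t-\Delta)\leq e^{16\kappa-a}H$.

Second, suppose that $\mathcal{E}$ occurs and that $W_l<u-a/u$ for $l=l(J)$.
Then $t<2W_J-W_l\leq|W_l|+2Z_l$. For fixed $l$, \eqref{eq:mills} and Lemma
\ref{lem:theta}(c) give
\begin{align*}
\PP(|W_l|+2Z_l>t)&\leq2\Pb(t)\,\E e^{2\lambda(t)Z_l}\\
&\leq2H\exp\{-(t^2-u^2)/2+C\kappa(1+t^2/\alpha)\}
\leq e^{C\kappa-a/2}H .
\end{align*}
The last step uses $t^2-u^2\geq2a$ and the smallness of $\kappa/\alpha$.

Third, if $W_{l(J)}\geq u-a/u$, then the conditional probability of
$W_I<u-2a/u$ given $\bN$ is at most $|\mathcal{N}|e^{-a}$.

Fourth, let $i,l\in\mathcal{N}$ satisfy $u^2\gamma_{il}\geq32a$, so that
$a\leq u^2/16$. Since $(W_i+W_l)/2$ has variance $1-\gamma_{il}/2$,
\[
\PP(W_i,W_l\geq u-2a/u)\leq\Pb\{(u-2a/u)(1+8a/u^2)\}
\leq\Pb(u+5a/u)\leq e^{-5a}H .
\]

On the remaining part of $\mathcal{E}$, we have $U_{IJ}\lesssim a$. Union
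bounds and Lemma \ref{lem:theta}(b) thus give
$\PP(U_{IJ}>Ca\mid\mathcal{E})\leq e^{C\kappa-a/2}$. This proves the first
bound in \eqref{eq:loc}, also for $p=4$.

If $\bN$ lies on the $j$th facet and $a>0$, then $\bN+a\be_j$ lies in
$\mathcal{E}\cap\{J=j\}$. On this prism, Gaussian measure is the product of the
facet measure and $e^{-az_j-a^2/2}\,da$. For $a\leq1/z_j$, the functions
$\pi_i$ and $U_{ij}$ change by at most the factors $e^2$ and $3$. Hence
\[
F_j^{\pi_iU_{ij}^p}\lesssim z_j\,\E[\pi_iU_{ij}^p;\,\mathcal{E},\,J=j].
\]
On $\mathcal{E}$ we have $z_J\leq W_J\leq u+U_{iJ}/u$, and the second bound in
\eqref{eq:loc} follows.

The whole prism has measure $F_j/\lambda(z_j)$, so
$\sum_jF_j\leq\E[W_J+1/u;\,\mathcal{E}]\leq(u+C\kappa/u)H$. Finally,
\eqref{eq:ehr} gives $\sum_jF_j=\phi(u)\,\partial_{\one}g\geq\phi(u)\geq uH$.
\end{proof}

The next lemma is the main estimate. It says that, along translations and
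dilations of $\bz$, the function $H$ behaves to second order like a univariate
normal tail.

\begin{lemma}[Two derivatives of the exit probability]\label{lem:der}
Let $\bv=\one$, or let $\bv=\bz/t$ with $|t-u|\leq2\Delta$. Then, at $\bz$,
\[
\partial_{\bv}\log H=-u+O(\kappa/\sigma),\qquad
\partial_{\bv}^2\log H=-1+O(\kappa\log d/\alpha).
\]
\end{lemma}

\begin{proof}
When differentiating in $\bz$, we keep $u$, $\bv$ and the functions $\pi_i$
fixed. Put $\eta_{ij}=v_j-\rho_{ij}=(v_j-1)+\gamma_{ij}$ and
$\boldsymbol\eta_i=(\eta_{ij})_j$. On the $j$th facet,
\begin{equation}\label{eq:eta}
|v_j-1|+|\eta_{ij}|\lesssim(U_{ij}+\kappa)/u^2 .
\end{equation}
Since $-\partial_{\bv}H=\sum_jv_jF_j$, the first assertion follows from Lemma
\ref{lem:loc}. It implies $0\leq\partial_{\bv}g\leq1+C\kappa/\alpha$. The
concavity of $g$ then gives
\[
\partial_{\bv}^2\log H=-\lambda'(u)(\partial_{\bv}g)^2
-\lambda(u)\,\partial_{\bv}^2g\geq-1-C\kappa/\alpha .
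\]
In the other direction,
\[
\partial_{\bv}^2\log H=\frac{(\partial_{\bv}+u)^2H}{H}
-\Big(\frac{(\partial_{\bv}+u)H}{H}\Big)^2 .
\]
It remains to show that $(\partial_{\bv}+u)^2H+H\leq C\kappa(\log d)H/u^2$.

\step{Step 1: Decomposition.}
Let $\omega$ be smooth, with polynomial growth of $\omega$ and its derivatives.
Then $\partial_jH^\omega=-F_j^\omega$ and
$\partial_j\partial_kH^\omega=-F_{jk}^\omega$ for $j\neq k$. Put
$D_j\omega=\partial_{\be_j}\omega-W_j\omega$. Translating $\bN$ along $\be_j$
shows that
\begin{equation}\label{eq:ibp}
\sum_k\rho_{jk}\,\partial_kH^\omega=H^{D_j\omega}.
\end{equation}
Differentiating \eqref{eq:ibp} in $z_j$ expresses $\partial_j^2H^\omega$ through
facet and ridge integrals. For every vector $\boldsymbol\eta$, we obtain
\begin{equation}\label{eq:hess}
\partial_{\boldsymbol\eta}^2H^\omega=-\sum_j\eta_j^2F_j^{D_j\omega}
+\sum_{j<k}\{\rho_{jk}(\eta_j^2+\eta_k^2)-2\eta_j\eta_k\}F_{jk}^\omega .
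\end{equation}

Let $B_i=u\sum_l\pi_l\gamma_{il}-(W_i-u)$. Then $(D_i+u)\pi_i=B_i\pi_i$. Since
$\log\pi_i$ is concave, we also have $(D_i+u)^2\pi_i\leq(B_i^2-1)\pi_i$. Write
$H=\sum_iH^{\pi_i}$. By \eqref{eq:ibp},
$(\partial_{\bv}+u)H^\omega=H^{(D_i+u)\omega}
+\partial_{\boldsymbol\eta_i}H^\omega$. Apply this twice to the $i$th term and
use \eqref{eq:hess}. The result is
\begin{multline*}
(\partial_{\bv}+u)^2H+H\leq\sum_iH^{B_i^2\pi_i}
+2\sum_{i,j}|\eta_{ij}|F_j^{|B_i|\pi_i}
+\sum_{i,j}\eta_{ij}^2F_j^{|D_j\pi_i|}\\
+\sum_i\sum_{j<k}(\eta_{ij}-\eta_{ik})^2F_{jk}^{\pi_i}.
\end{multline*}
From $\gamma_{il}\leq2\gamma_{ij}+2\gamma_{lj}$, we get
$\sum_i\pi_iB_i^2\lesssim u^{-2}\sum_i\pi_iU_{ij}^2$ for every $j$. Also,
$|D_j\pi_i|\leq(3u+U_{ij}/u)\pi_i$. By \eqref{eq:loc}, \eqref{eq:eta} and the
Cauchy--Schwarz inequality, each of the first three sums is
$O(\kappa^2H/u^2)$. This suffices because $\kappa\leq\log d$.

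\step{Step 2: The total ridge mass.}
By \eqref{eq:hess} and \eqref{eq:ehr},
\[
\sum_jz_jF_j-2\sum_{j<k}\gamma_{jk}F_{jk}=\partial_{\one}^2H
=\phi(u)\{u(\partial_{\one}g)^2-\partial_{\one}^2g\}\geq u\sum_jF_j .
\]
Hence, by \eqref{eq:loc},
\begin{equation}\label{eq:ridge}
2\sum_{j<k}\gamma_{jk}F_{jk}\leq\sum_j(z_j-u)F_j\lesssim\kappa H .
\end{equation}

\step{Step 3: The ridge sum.}
Label the indices so that $z_1\leq\dots\leq z_d$. For $i\in\mathcal{N}$ and
$j<k$, put
\[
\tau=\frac{\gamma_{jk}}{(1-\rho_{jk}^2)^{1/2}},\qquad
\zeta=\frac{z_k-\rho_{jk}z_j}{(1-\rho_{jk}^2)^{1/2}}
=\frac{z_k-z_j}{(1-\rho_{jk}^2)^{1/2}}+\tau z_j,\qquad
\Lambda=\zeta^2+u^2\gamma_{ij}.
\]
Then $\sqrt{\gamma_{jk}/2}\leq\tau\leq\zeta/u$ and
$(z_k-z_j)^2\leq2\gamma_{jk}\zeta^2$. We also have
$|v_j-v_k|\leq2(z_k-z_j)/u$ and
$|\gamma_{ij}-\gamma_{ik}|\leq\sqrt{\gamma_{jk}}
(2\sqrt{\gamma_{ij}}+\sqrt{\gamma_{jk}})$. Together these give
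\[
(\eta_{ij}-\eta_{ik})^2\lesssim\gamma_{jk}\Lambda/u^2 .
\]
By \eqref{eq:ridge}, the triples with $\Lambda\leq400\log d$ contribute
$O(\kappa(\log d)H/u^2)$.

For the other triples, we claim that
\begin{equation}\label{eq:cond}
\E[\pi_i\mid W_j=z_j,\,W_k=z_k]\leq
\exp(4\kappa+\zeta^2/4-u^2\gamma_{ij}/48).
\end{equation}
Let $l=l(j)$. If $\gamma_{ij}\leq4\gamma_{jl}$, the right side is at least $1$.
Otherwise, $b=|\be_i-\be_l|$ satisfies $b^2\leq9\gamma_{ij}/2$. Conditionally,
$W_i-W_l$ is Gaussian with mean at most $-3u\gamma_{ij}/4+\zeta b$ and variance
at most $b^2$. Since $\pi_i\leq\exp\{u(W_i-W_l)/18\}$, the logarithm of the
left side of \eqref{eq:cond} is at most
\[
-\frac{u^2\gamma_{ij}}{24}+\zeta\,\frac{ub}{18}
+\frac12\Big(\frac{ub}{18}\Big)^2
\leq-\frac{u^2\gamma_{ij}}{24}+\frac{\zeta^2}{4}
+\frac32\Big(\frac{ub}{18}\Big)^2
\leq\frac{\zeta^2}{4}-\frac{u^2\gamma_{ij}}{48}.
\]
This proves \eqref{eq:cond}. Next,
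$\gamma_{jk}\phi_{jk}(z_j,z_k)=\tau\phi(z_j)\phi(\zeta)
\lesssim\zeta e^{-\zeta^2/2}H$. A triple with $\Lambda>400\log d$ thus
contributes at most
\[
C\Lambda^{3/2}e^{4\kappa-\Lambda/48}H/u^2\lesssim d^{-4}H/u^2 .
\]
There are fewer than $d^3$ triples, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We take $\tilde Q_j=\exp(\sigma W_j-\alpha/2)$. Let $\bx>\mathbf{0}$. By
homogeneity, we may scale $\bx$ so that $\bz=\sigma\bx^{-1/\alpha}$ satisfies
$g(\bz)=\sigma$. Then $\bx\leq\one$. Define
\[
x_j'=e^{-\sigma(z_j-\sigma)},\qquad \bv_1=\bz/\sigma,\qquad \bv_2=\one,\qquad
h_p(y)=\log\frac{H(\bz+y\bv_p)}{\Pb(\sigma+y)} .
\]
Integrating the tail probabilities of $\sigma\max_jW_j/z_j$ and of
$\sigma+\max_j(W_j-z_j)$, we find
\begin{equation}\label{eq:rep}
\ell(\bx)=\E e^{h_1(V_1-\sigma)},\qquad
\tilde\ell(\bx')=\E e^{h_2(V_2-\sigma)} .
\end{equation}

By Lemma \ref{lem:theta}(a),
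$\min_jz_j'-\Delta\leq g(\bz')\leq\min_jz_j'$ whenever
$\min_jz_j'\geq\sigma/2$. Hence $\min_jz_j\in[\sigma,\sigma+\Delta]$, and
$|g(\bz+y\bv_p)-\sigma-y|\leq2\Delta$ for $|y|\leq\sigma/4$. For these $y$,
Lemma \ref{lem:der} applies at $\bz+y\bv_p$ with $t=\sigma+y$. It gives
\[
h_p(0)=0,\qquad |h_p'(y)|\lesssim\kappa/\sigma,\qquad
|h_p''(y)|\lesssim\kappa\log d/\alpha .
\]
Since $c_0$ is small, it follows that for $|y|\leq\sigma/4$,
\[
|e^{h_p(y)}-1|\lesssim\frac\kappa\sigma\,|y|e^{|y|/2},\qquad
|e^{h_p(y)}-1-h_p'(0)y|\lesssim\frac{\kappa\log d}{\alpha}\,y^2e^{|y|/2}.
\]
For $|y|>\sigma/4$, with $y>-\sigma$ if $p=1$, Lemma \ref{lem:theta}(a) gives
\[
h_p(y)\leq\log\Theta(\sigma+y)\leq C\kappa|y|/\sigma\leq|y|/2 .
\]
By \eqref{eq:V}, this range contributes $O(e^{-\sigma/8})$ to all the
expectations involved, and the linear term has mean $O(\kappa/\alpha)$. Thus
\eqref{eq:rep} yields
\[
\ell(\bx)=1+O(r),\qquad \tilde\ell(\bx')=1+O(r).
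\]

It remains to replace $\bx'$ by $\bx$. Put $a_j=-\log x_j\geq0$. Then
$\log(x_j/x_j')=\alpha(e^{a_j/\alpha}-1)-a_j$, so
$0\leq1-x_j'/x_j\leq a_j^2/\alpha$. Let $b_j$ be the expectation of
$\tilde Q_j$ on the event that $j$ maximizes $x_k\tilde Q_k$. Then
$\tilde\ell(\bx)=\sum_jb_jx_j$ and $\tilde\ell(\bx')\geq\sum_jb_jx_j'$. By
Lemma \ref{lem:theta}(a) and \eqref{eq:V},
\[
\sum_jb_j\leq\tilde\ell(\one)=\E\Theta(V_2)\leq e^{C_1\kappa}
\]
for an absolute constant $C_1$. Separating the indices with
$a_j\leq2C_1\kappa$ from the others, we obtain
\[
0\leq\tilde\ell(\bx)-\tilde\ell(\bx')\leq\frac1\alpha\sum_jb_je^{-a_j}a_j^2
\lesssim\frac{\kappa^2\tilde\ell(\bx)+1}{\alpha}.
\]
Since $\kappa^2/\alpha\leq r\leq c_0$, we conclude that
$\tilde\ell(\bx)=1+O(r)$. Both assertions follow.
\end{proof}

The two theorems extend to processes on a set $S$. Let $\theta(S)$ be the
supremum of the extremal coefficients of the finite subsets of $S$. We measure
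the distance between two processes by the supremum of the Kolmogorov distances
between their finite-dimensional distributions.

\begin{corollary}[The critical degree of freedom]\label{cor}
Let $\alpha\geq1$.
\begin{itemize}
\item[(i)] For $d\geq3$,
\[
\sup_\Sigma\,\inf_\Gamma\|G_{\alpha,\Sigma}-\tilde G_\Gamma\|
\asymp\min\{1,(\log d)^2/\alpha\}.
\]
\item[(ii)] Let $\kappa\geq1$. An extremal $t$ process with correlation
function $\Cov^*$ and $\theta(S)\leq e^\kappa$ is within $C\kappa/\sqrt\alpha$
of the Brown--Resnick process with variogram $2\alpha(1-\Cov^*)$.
\item[(iii)] For each $\kappa\geq1$, there are a continuous stationary
correlation function on $\mathbb{R}$ and a finite set $S$ with
$\theta(S)\leq e^\kappa$ such that the extremal $t$ process on $S$ is at
distance at least $c\min(1,\kappa/\sqrt\alpha)$ from every Brown--Resnick
process.
\end{itemize}
\end{corollary}

\begin{proof}
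For (i), take $\kappa=\log d$. For (ii), apply Theorem \ref{thm:upper} with
$\min(\kappa,\log d)$ to each list of $d\geq3$ sites, allowing repetitions.

For (iii), take $\log d\geq\max(\kappa,\sigma)$ in the proof of Theorem
\ref{thm:lower}. It remains to realize \eqref{eq:star} by a stationary process.
Let $p_1,\dots,p_n$ be distinct primes, and define the correlation function
\[
\Cov^*(s,s+h)=\prod_{k=1}^n\Big\{\rho+\frac{1-\rho}{p_k}
\sum_{i=0}^{p_k-1}\cos\frac{2\pi ih}{p_k}\Big\}.
\]
At an integer $h$, the $k$th factor equals $1$ if $p_k$ divides $h$, and $\rho$
otherwise. Put $s_0=0$. By the Chinese remainder theorem, there are integers
$s_j$ congruent to $1$ modulo $p_j$ and to $0$ modulo the other primes. The
correlation is then $\rho$ between $s_0$ and $s_j$, and $\rho^2$ between $s_j$
and $s_k$, as in \eqref{eq:star}.
\end{proof}

\section{Discussion}

No degree of freedom makes the Brown--Resnick proxy accurate for all
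correlation structures at once. By Corollary \ref{cor}(i), an error of constant
size can occur with $\exp(O(\sqrt\alpha))$ sites, and refitting the variogram
does not remove it. By Corollary \ref{cor}(ii), such an error requires
$\log\theta$ to be at least of the order $\sqrt\alpha$. So the proxy is safe
when $\alpha$ is large compared with $(1+\log\theta)^2$, however fine the grid
of sites. This condition involves only the extremal coefficient of the whole
region, which can be estimated from regional maxima.

The grid does affect the rate. With $\kappa$ fixed, the worst-case error grows
like $(\log d)/\alpha$ until $\log d$ reaches $\sqrt\alpha$, and it then stays
at $\alpha^{-1/2}$. Intuitively, the shared scale $1/R$ fluctuates by
$\alpha^{-1/2}$. For a few sites, its first-order effect averages out. The
maximum over many nearly coincident sites is so concentrated that it reveals
this fluctuation directly.

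The constants have not been optimized, so the results give orders of magnitude
and no numerical threshold. They concern distribution functions and do not imply
that the likelihoods are close. The lower bound is a worst-case statement, and
its correlation function is built for that purpose. The exact rate for standard
isotropic families such as the Mat\'ern class may be smaller, and we have not
determined it. We have also not determined the dependence on $\kappa$ for
$\kappa<1$, which covers the approach to complete dependence.

\end{document}
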